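# CONVERGENCE AND SELF-STABILIZATION OF A CLASS OF VARIABLE METRIC METHODS ALONG A PATH OF MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth path of nondegenerate minimizers over a compact parameter interval is followed with mesh size $h$. For each parameter value the last $p$ points are extrapolated and a single variable metric step of size one is taken. The update is BFGS, DFP or a formula between them, and the matrix is never reset. For every positive definite initial matrix the root mean square error is $O(h^{p+1/2})$.

For almost every path in dimension at least two, and away from the initial point, the eigenvalues of the matrix times the Hessian are asymptotically confined to an explicit interval that depends only on $p$. The matrices follow a differential equation reflected at the ends of this interval. If the initial matrix is the inverse Hessian and reflection occurs, the order is exactly $p+1/2$, with an explicit constant. If, from this initial matrix, the ends are never reached, the error is $O(h^{p+1})$.

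AMS Subject Classification: 90C53, 90C31, 65H20

Key Words: Variable metric method, continuation, time-varying optimization, order of convergence, edge of stability.

## SIGNIFICANCE AND EXPLANATION

When many neighboring problems must be solved in succession, it is natural to pass both the solution and the variable metric matrix from one problem to the next and to omit the line search. Local convergence theorems do not justify this practice. They require an accurate matrix, whereas the Hessian may change by a large factor along the path, and nearly parallel steps appear to give information about one direction only.

We show that the practice is sound on a sufficiently fine mesh, and we identify the mechanism. The matrix deteriorates until the iteration reaches its stability limit. A small oscillation then develops, and it supplies exactly the information needed to stop further deterioration. The oscillation costs half an order of accuracy.

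## 1. Introduction

Broyden, Dennis and Moré [2] proved local superlinear convergence of the BFGS and DFP methods with step size one. Ritter [14] extended their theorem to a large part of the Broyden class. His motivation was the solution of a sequence of related problems, each started from the solution of its predecessor. These theorems, like the later explicit rates in [11], [15], concern one fixed function. They cannot simply be applied repeatedly, because the matrices need not converge to the inverse Hessian [8].

For a path of problems, high orders of accuracy are available when Hessians are computed [16]. Kamijima, Marumo and Takeda [12] obtain the order $p$ without Hessians by combining polynomial extrapolation with a sufficiently contractive corrector. Secant updates have long been used in continuation [1], [9]. Tracking bounds for such methods, as in [17], involve hypotheses on the quality of the matrices. We know of no earlier determination of the order, or of the behavior of the matrices, without such hypotheses.

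We study extrapolation from $p$ points followed by one step of size one. The objective is $p+2$ times continuously differentiable, its Hessians $G(t)$ on the path are positive definite, and the two parameters of Ritter's update are nonnegative. Theorem 1 gives the root mean square error $O(h^{p+1/2})$ for every such problem and every positive definite initial matrix.

Theorem 2 is the main result. For almost every path, and after an initial layer, the eigenvalues of $H_jG(t_j)$ approach an interval $[\kappa_-,\kappa_+]$ as $h\to0$:

| $p$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $[\kappa_-,\kappa_+]$ | $[0,\,4/3]$ | $[1/2,\,8/7]$ | $[4/5,\,16/15]$ | $[27/28,\,64/63]$ |

The interval does not depend on the dimension $n\ge2$, the conditioning, the initial matrix or the update, and it shrinks geometrically to the point 1 as $p$ grows. Thus for large $p$ the method approximates the entire inverse Hessian. This happens although consecutive steps become parallel, so that uniform linear independence, the usual hypothesis for such a conclusion [4], fails. The theorem also identifies the limit of the matrices and the leading term of the error.

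A similar self-stabilization has been studied for gradient descent by Damian, Nichani and Lee [5]. Our limit equation has the complementarity form of the central flows that Cohen et al. [3] derive by heuristic averaging. Here the averaging is proved, for any number of simultaneously critical eigenvalues.

## 2. Preliminary results

Vectors belong to $E^n$ with $n\ge2$. Transposition is written as a prime and differentiation with respect to $t$ as a dot. Gradients and Hessians refer to $x$. We write $\Delta x_j=x_j-x_{j-1}$, fix an integer $p\ge1$, and put $m=p+1$.

**Assumption 1**

The curve $z:[0,1]\to E^n$ is continuous, and $F(x,t)$ is $p+2$ times continuously differentiable near its graph. For every $t$ we have $\nabla F(z(t),t)=0$, and $G(t)=\nabla^2F(z(t),t)$ is positive definite.

It follows that $z\in C^{p+1}$ and $S(t)=G(t)^{1/2}\in C^1$.

Let $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2=1$. For a step $s$ and a gradient difference $y$, the update in [14] is

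$$
U(H,s,y)=H+\frac{(\beta_1y's+y'Hy)\,ss'/y's-\beta_1(sy'H+Hys')-\beta_2Hyy'H}{\beta_1y's+\beta_2y'Hy}. \tag{2.1}
$$

The choice $\beta_1=1$ gives BFGS and $\beta_2=1$ gives DFP. We have $U(H,s,y)y=s$. The formula is unchanged by a common scaling of $s$ and $y$, and $TU(H,s,y)T=U(THT,Ts,T^{-1}y)$ for every positive definite $T$.

We use Ritter's function $\psi(K)=\operatorname{tr}(K+K^{-1})$. Part ii) of the first lemma goes back to Fletcher [7].

**Lemma 1**

Let $K$ be positive definite and $\|v\|=1$. Put $L=U(K,v,v)$, $b=(K-I)v$ and $Q=I-vv'$. Then

i) $L-I=Q(K-I)Q-\dfrac{\beta_2}{1+\beta_2v'b}\,Qbb'Q$.

ii) Every interval containing 1 and the spectrum of $K$ contains the spectrum of $L$.

iii) $\psi(K)-\psi(L)\ge v'(K+K^{-1}-2I)v$.

*Proof:*

Part i) follows from $Lv=v$ and from multiplying (2.1) by $Q$ on both sides. The coefficient of $Qbb'Q$ has absolute value at most $1/v'Kv$. By the Schur complement formula, the restriction of $L$ to $v^\perp$ is therefore at most the compression of $K$ to $v^\perp$, and its inverse is at most the compression of $K^{-1}$. This gives ii), and taking traces gives iii). ∎

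The errors will turn out to be governed by the recurrence

$$
Me_j=(M-I)\Delta^me_j,\qquad\text{equivalently}\qquad e_j=(I-M)(e_j-\Delta^me_j), \tag{2.2}
$$

with a symmetric matrix $M$. The vector $e_j-\Delta^me_j$ involves only $e_{j-1},\dots,e_{j-m}$. For an eigenvalue $\kappa$ of $M$, the characteristic equation is

$$
\kappa\zeta^m=(\kappa-1)(\zeta-1)^m. \tag{2.3}
$$

Define

$$
\kappa_+=\frac{2^m}{2^m-1},\qquad \kappa_-=\frac{(2\cos(\pi/m))^m}{1+(2\cos(\pi/m))^m}. \tag{2.4}
$$

**Lemma 2**

Let $\kappa>0$.

i) If $\kappa_-<\kappa<\kappa_+$, all roots of (2.3) have modulus less than one.

ii) If $\kappa\notin[\kappa_-,\kappa_+]$, some root has modulus greater than one.

iii) For $\kappa=\kappa_\pm$ the roots are simple and have modulus at most one. The roots of modulus one are $-1$ for $\kappa_+$, and $-e^{\pm2\pi i/m}$ for $\kappa_-$ (which is positive only if $m\ge3$).

*Proof:*

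For $\kappa=1$ all roots vanish. Otherwise they are the $m$ distinct numbers $\zeta=1/(1-r)$ with $r^m=\kappa/(\kappa-1)$. The inequality $|\zeta|<1$ means $|r|>2\cos(\arg r)$, and equality corresponds to $|\zeta|=1$. The smallest value of $|\arg r|$ is $0$ for $\kappa>1$ and $\pi/m$ for $\kappa<1$. All three statements follow. ∎

**Lemma 3**

Let $I_0\subset[\kappa_-,\kappa_+]$ be a compact interval of positive numbers. For symmetric $M$ with spectrum in $I_0$ there are norms $\|\cdot\|_M$ on $(E^n)^m$, uniformly equivalent to the Euclidean norm, with the following properties.

i) $\|\cdot\|_{\tilde M}\le(1+C\|\tilde M-M\|)\|\cdot\|_M$ for a constant $C$.

ii) The map $(e_{j-1},\dots,e_{j-m})\mapsto(e_j,\dots,e_{j-m+1})$ defined by (2.2) has norm at most one. If $I_0\subset(\kappa_-,\kappa_+)$, its norm is at most a constant $\theta<1$.

*Proof:*

Let $Y(\kappa)$ be the companion matrix of (2.3), and let $\kappa_0\in I_0$. By Lemma 2, a similarity depending smoothly on $\kappa$ near $\kappa_0$ splits $Y(\kappa)$ into two blocks. One is diagonal and contains the roots that have modulus one at $\kappa_0$. The other has norm less than one. Taking the real part of the associated Hermitian form gives a smooth positive definite $W(\kappa)$ with $Y'WY\preceq W$ for $\kappa\in I_0$ near $\kappa_0$.

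A finite partition of unity produces such a $W$ on all of $I_0$. In the interior case it satisfies $Y'WY\preceq\theta^2W$. Define $\|\cdot\|_M$ by the block matrix obtained by applying each entry of $W$ to $M$. Diagonalizing $M$ proves ii) and the uniform equivalence. Part i) holds because a Lipschitz scalar function induces a Lipschitz function of symmetric matrices in the Frobenius norm. ∎

## 3. Convergence along the path

Let $h=1/N$ and $t_j=jh$.

**Algorithm**

*Step 0:* Choose a positive definite matrix $H_p$, independent of $N$, and points $x_0,\dots,x_{p-1}$ with $\|x_i-z(t_i)\|\le h^{p+1}$. Set $j=p$.

*Step 1:* Set

$$
\hat x_j=\sum_{i=1}^p(-1)^{i+1}\binom pi x_{j-i},\qquad s_j=-H_j\nabla F(\hat x_j,t_j),\qquad x_j=\hat x_j+s_j .
$$

*Step 2:* Set $y_j=\nabla F(x_j,t_j)-\nabla F(\hat x_j,t_j)$ and $H_{j+1}=U(H_j,s_j,y_j)$. If $s_j=0$, set $H_{j+1}=H_j$ instead. Stop if $j=N$; otherwise increase $j$ by one and return to Step 1.

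Each parameter value costs two gradients and $O(n^2+pn)$ operations. Note that $s_j=\Delta^px_j$. Constants below do not depend on $N$ or $j$, and $o(\cdot)$ refers to $N\to\infty$, uniformly in $j$.

We introduce the scaled errors

$$
e_j=h^{-p}S(t_j)(x_j-z(t_j)),\qquad \hat e_j=h^{-p}S(t_j)(\hat x_j-z(t_j)).
$$

Since $\Delta^pz(t_j)=O(h^p)$,

$$
\|\hat e_j\|\le C\Big(1+\sum_{i=1}^p\|e_{j-i}\|\Big). \tag{3.1}
$$

As in [15], we compare the matrices with the mean Hessian along the step. Let $S_j$ be the square root of $\int_0^1\nabla^2F(\hat x_j+\alpha s_j,t_j)\,d\alpha$, so that $y_j=S_j^2s_j$. Put

$$
K_j=S_jH_jS_j,\quad L_j=S_jH_{j+1}S_j,\quad T_j=S_jS_{j-1}^{-1},\quad \sigma_j=h^{-p}S_js_j .
$$

If $s_j\ne0$, then $L_j=U(K_j,v_j,v_j)$ with $v_j=\sigma_j/\|\sigma_j\|$. In all cases

$$
K_j=T_jL_{j-1}T_j',\qquad L_j\sigma_j=\sigma_j, \tag{3.2}
$$

$$
S_j^{-1}\nabla F(\hat x_j,t_j)=-h^pK_j^{-1}\sigma_j,\qquad S_j^{-1}\nabla F(x_j,t_j)=h^p(I-K_j^{-1})\sigma_j. \tag{3.3}
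$$

**Theorem 1**

Let Assumption 1 hold, and let $H_p$ be any positive definite matrix. For all sufficiently large $N$ the algorithm is well-defined and has the following properties.

i) The $H_j$ are positive definite, and $H_j$ and $H_j^{-1}$ are bounded uniformly in $j$ and $N$.

ii) $\sum_{j=0}^N\|e_j\|^2\le C$. Hence the maximal error is $O(h^p)$ and the root mean square error is $O(h^{p+1/2})$.

*Proof:*

Suppose that $x_0,\dots,x_k$ have been computed and that $\sum_{j\le k}\|e_j\|^2\le N$. This holds for $k=p$ if $N$ is large. The constants below do not depend on $k$.

By (3.1), the points $x_j$ and $\hat x_j$ with $j\le k$ lie within $O(h^{1/2})$ of $z(t_j)$, where the Hessian is uniformly positive definite and Lipschitz continuous. Thus $S_j$ exists, and $H_{j+1}$ is positive definite by Lemma 1. Moreover,

$$
\|S_j-S(t_j)\|\le Ch(\|e_j\|+\|\hat e_j\|).
$$

The Cauchy–Schwarz inequality now gives $\sum_{j\le k}\|T_j-I\|\le C$.

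Put $d_j=v_j'(K_j+K_j^{-1}-2I)v_j\ge0$, or $d_j=0$ if $s_j=0$. By (3.2) and Lemma 1,

$$
\psi(K_j)\le(1+C\|T_j-I\|)\psi(L_{j-1}),\qquad \psi(L_j)\le\psi(K_j)-d_j .
$$

Consequently $\psi(K_j)$, $\psi(L_j)$ and $\sum_{j\le k}d_j$ are bounded.

Near the path, the norm of the gradient is equivalent to the distance from the minimizer. Since $\|(I-K_j^{-1})v_j\|^2\le Cd_j$, relation (3.3) gives $\|e_j\|^2\le Cd_j\|\hat e_j\|^2$. By (3.1), the numbers $\Sigma_j=1+\sum_{i\le j}\|e_i\|^2$ satisfy

$$
\Sigma_j\le(1+Cd_j)\Sigma_{j-1}.
$$

Hence $\Sigma_k\le C$. Because $H_{k+1}$ is bounded, so are $\hat e_{k+1}$ and $e_{k+1}$. For large $N$ the induction hypothesis therefore holds at $k+1$. ∎

Updating is essential here. With a constant Hessian $G$ and a fixed matrix $H$, the homogeneous error equation is (2.2) with $M=G^{1/2}HG^{1/2}$ and $m$ replaced by $p$. For $p\ge3$, Lemma 2 shows that a single gradient step with any fixed positive step size is unstable when the condition number of $G$ exceeds $16/7$.

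## 4. Limit of the matrices and exact order

We first describe the limit. Suppose that

$$
z^{(p)}(t)\ne0\quad\text{for all }t\in[0,1]. \tag{4.1}
$$

Put $w=Sz^{(p)}$, $u=w/\|w\|$, $P=I-uu'$, $A=\dot SS^{-1}$, and

$$
D(t,K)=P(AK+KA')P+\dot P(K-I)+(K-I)\dot P .
$$

A *solution of the limit problem* on $[\bar t,1]$ is a Lipschitz continuous positive definite matrix function $K$, together with bounded measurable positive semidefinite $R_+$ and $R_-$, such that almost everywhere

$$
\begin{gathered}
\dot K=D(t,K)-R_++R_-,\qquad Ku=u,\\
\kappa_-I\preceq K\preceq\kappa_+I,\qquad (K-\kappa_\pm I)R_\pm=0 .
\end{gathered}\tag{4.2}
$$

This is a sweeping process in the sense of Moreau [13], with a drift term. It does not involve $\beta_1$ or $\beta_2$.

A solution is determined by its initial value. Indeed, if $\tilde K$ is another solution, then

$$
\operatorname{tr}R_+(K-\tilde K)\ge0\ge\operatorname{tr}R_-(K-\tilde K),
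$$

and the same holds with the solutions interchanged. Gronwall's inequality therefore applies to $\operatorname{tr}(K-\tilde K)^2$. The matrices $R_\pm$ have orthogonal ranges, so they are the positive and negative parts of $D-\dot K$.

With a solution we associate the number

$$
\mathcal E=\int_{\bar t}^1\|w\|^2\big(c_+\operatorname{tr}R_++c_-\operatorname{tr}R_-\big)\,dt,\qquad c_\pm=\frac{|\kappa_\pm-1|}{\kappa_\pm^2(\beta_1+\beta_2\kappa_\pm)}. \tag{4.3}
$$

For $p=1$ we have $\kappa_-=0$ and $R_-=0$, and all terms belonging to $\kappa_-$ are omitted.

Next we specify the meaning of "almost every path". A *shift* $a(t)$ replaces $F(x,t)$ by $F(x-a(t),t)$ and each starting point $x_i$ by $x_i+a(t_i)$. It changes $z$ to $z+a$ and leaves $G$ unchanged.

Fix any $\rho_0>0$. Let $\eta$ and $\eta_{N,j}$, $p\le j\le N$, be independent and uniformly distributed in the balls about zero of radii $\rho_0$ and $\rho_0e^{-\sqrt N}$, respectively. Define $a_{N,j}=0$ for $j<p$ and $\Delta^pa_{N,j}=\eta_{N,j}$ for $j\ge p$. With a smooth function $\chi$ supported in $(-1,1)$ and satisfying $\chi(0)=1$, put

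$$
a(t)=\eta t^p+\sum_{N\ge p}\sum_{j=0}^Na_{N,j}\,\chi(Nt-j). \tag{4.4}
$$

Since $\|a_{N,j}\|\le\rho_0N^pe^{-\sqrt N}$, the series converges with all derivatives, and each derivative of $a$ is $O(\rho_0)$. "Almost every shift" refers to the law of $a$, which is independent of $F$. This is the point of view of prevalence [10]. The shift is chosen once for all $N$, and the algorithm itself is deterministic.

The following four lemmas lead to the main theorem. Under (4.1), define

$$
M_j=I+P(t_j)(L_j-I)P(t_j),\qquad \epsilon_j=h+\max_{1\le i\le2m}\|e_{j-i}\| .
$$

Theorem 1 gives $\sum_{j\ge2m}\epsilon_j^2\le C$. Let $\operatorname{ex}(K)$ be the largest distance of an eigenvalue of $K$ from $[\kappa_-,\kappa_+]$. By Theorem 1, $S_j=S(t_j)+O(h)$ and $T_j=I+O(h)$. Lemma 1 then gives

$$
\operatorname{ex}(M_j)\le\operatorname{ex}(L_j)\le\operatorname{ex}(K_j),\qquad \operatorname{ex}(K_{j+1})\le\operatorname{ex}(K_j)+Ch. \tag{4.5}
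$$

**Lemma 4**

Assume (4.1) and let $j\ge2m$. Write $M=M_{j-1}$ and evaluate $u,w,P$ at $t_j$. Then

i) $e_j=O(\epsilon_j)$, $\;u'e_j=O(\epsilon_j^2+h)$, and $K_j-M=O(\epsilon_j)$.

ii) $Pe_j=(I-M)(e_j-\Delta^me_j)+O(\epsilon_j^3+h)$.

iii) With a remainder $O(\epsilon_j^3+h\epsilon_j)+o(h)$,

$$
M_j-M=hD(t_j,M)-\frac{(\Delta^pe_j)e_j'M+Me_j(\Delta^pe_j)'+\beta_2Me_je_j'M}{\|w\|^2}.
$$

In particular,

$$
Me_j=(M-I)\Delta^me_j+O(\epsilon_j^2+h),\qquad M_j-M_{j-1}=O(\epsilon_j^2+h). \tag{4.6}
$$

*Proof:*

From $s_j=\Delta^px_j$ and (3.3) we obtain, for all $j\ge p$,

$$
\sigma_j=w+\Delta^pe_j+O(h),\qquad K_je_j=(K_j-I)\sigma_j+O(h). \tag{4.7}
$$

Put $X=L_{j-1}-I$. By (3.2), $K_j-I=X+O(h)$ and $X\sigma_{j-1}=0$. Thus $(I+X)e_j=X\Delta^me_j+O(h)$. For $j\ge m$ it follows that

$$
e_j=-X(e_j-\Delta^me_j)+O(h),\qquad Xu=O\big(h+\max_{1\le i\le m}\|e_{j-i}\|\big). \tag{4.8}
$$

As $PXP=M-I+O(h)$, these relations prove i). Applied at the indices $j-m,\dots,j$, they also give

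$$
u'e_i=O(\epsilon_j^2+h),\qquad j-m\le i\le j. \tag{4.9}
$$

Multiply the first relation in (4.8) by $P$ and write $PX=PXP+(PXu)u'$. Together with (4.9), this proves ii).

All terms in iii) are bounded, so it suffices to consider small $\epsilon_j$. Then $\sigma_j\ne0$. With $b=(K_j-I)v_j=O(\epsilon_j)$, relations (4.7) and (4.9) give

$$
Pv_j=\frac{\Delta^pe_j}{\|w\|}+O(\epsilon_j^2+h),\qquad Pb=\frac{Me_j}{\|w\|}+O(\epsilon_j^2+h).
$$

Expanding part i) of Lemma 1 yields

$$
M_j-I=P(K_j-I)P-(Pv_j)(Pb)'-(Pb)(Pv_j)'-\beta_2(Pb)(Pb)'+O(\epsilon_j^3). \tag{4.10}
$$

It remains to expand the first term on the right. For $i=j-1$ and $i=j$, Taylor's theorem gives

$$
S_i^2=G(t_i)+hB(t_i)+O(h\epsilon_j)+o(h).
$$

Here $B=0$ if $p\ge2$, and $B=-\tfrac12\nabla^3F(z,t)[\dot z]$ if $p=1$. Since $B$ is continuous, its contribution to the difference of the two expressions is $o(h)$. Therefore $T_j=I+hA+O(h\epsilon_j)+o(h)$. Using (3.2), $P(t_j)=P(t_{j-1})+h\dot P+o(h)$ and $L_{j-1}=M+O(\epsilon_j)$, we find

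$$
P(K_j-I)P=M-I+hD(t_j,M)+O(h\epsilon_j)+o(h).
$$

Substitution in (4.10) proves iii). ∎

**Lemma 5**

For almost every shift, the shifted problem satisfies (4.1) and

$$
\max_{t_j\ge\bar t}\operatorname{ex}(K_j)\to0\quad\text{for every }\bar t>0. \tag{4.11}
$$

*Proof:*

A $C^1$ curve has measure zero in $E^n$ because $n\ge2$. Conditioning on all variables other than $\eta$ therefore proves (4.1).

For (4.11), let

$$
\xi_j=h^{-p}\big(x_j-(z+a)(t_j)\big),\qquad \omega_j=h^{-p}\Delta^p(z+a)(t_j),
$$

and let $\Xi_j=(\xi_{j-1},\dots,\xi_{j-p},H_j)$. One iteration has the form

$$
\Xi_{j+1}=\Phi_h(t_j,\omega_j,\Xi_j),
$$

where $\Phi_h$ does not depend on $a$. The scaled gradient $h^{-p}\nabla F(z(t)+h^p\xi,t)$ converges to $G(t)\xi$ together with its first derivatives in $\xi$, uniformly on bounded sets. Wherever the limiting step is nonzero, $\Phi_h$ and its first derivatives in $(\omega,\Xi)$ thus converge locally uniformly to those of a map $\Phi_0$.

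Call $(t,\omega,\Xi)$ an *unstable point* if $\Xi=(0,\dots,0,H)$ with $H$ positive definite, $HG(t)\omega=\omega\ne0$, and $K=S(t)HS(t)$ has an eigenvalue $\kappa\notin[\kappa_-,\kappa_+]$. Then $\Xi$ is a fixed point of $\Phi_0(t,\omega,\cdot)$. Let $J$ be the Jacobian there. Let $q$ be an eigenvector of $K$ for $\kappa$, and let $g$ be the derivative of $\Phi_0$ with respect to $\omega$ in the direction $S^{-1}q$.

We claim that $g$ has a nonzero component in the expanding subspace of $J$. Start $\Phi_0$ at the fixed point and perturb only the input $\omega_0$, in the direction $S^{-1}q$. For this iteration the identities

$$
\sigma_j=S\omega_j+\Delta^pe_j,\qquad K_je_j=(K_j-I)(\sigma_j-\sigma_{j-1})
$$

are exact. Differentiating them shows that the first variation of $e_j$ is $\alpha_jq$, where

$$
\sum_{j\ge0}\alpha_j\lambda^j=\frac{(\kappa-1)(1-\lambda)}{\kappa-(\kappa-1)(1-\lambda)^m}.
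$$

By Lemma 2 this function has a pole in $|\lambda|<1$. Hence $\limsup\|J^jg\|^{1/j}>1$, which proves the claim.

Split the state space into the expanding subspace of $J$ and its spectral complement. Choose norms in which $J$ expands the first by at least $\Lambda_2$ and the second by at most $\Lambda_1$, where $1<\Lambda_1<\Lambda_2$. Scale them so that $g$ lies in the interior of the cone in which the first component dominates. Every matrix sufficiently close to $J$ preserves this cone and expands the first component of its vectors by a fixed factor $\Lambda>1$.

By the mean value theorem, the unstable point therefore has a bounded convex open neighborhood $\mathcal U$ with the following property for large $N$. Suppose that two runs have the same inputs, except that $\omega_i$ differs by $\alpha S^{-1}q$. If the points $(t_j,\omega_j,\Xi_j)$ of both runs lie in $\mathcal U$ for $i\le j\le i+l$, then $|\alpha|\le C\Lambda^{-l}$.

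In the run with mesh size $1/N$, the variable $\eta_{N,i}$ affects no input other than $\omega_i$. Condition on all other variables and apply Fubini's theorem along lines parallel to $S^{-1}q$. The probability of remaining in $\mathcal U$ for $i\le j\le i+l$ is at most $C\Lambda^{-l}e^{\sqrt N}$. For $l=\lceil\rho N\rceil$ with $\rho>0$, this is summable over $i$ and $N$.

Countably many such neighborhoods cover all unstable points. By the Borel–Cantelli lemma, almost every shift has the following property:

> For each of these neighborhoods and each rational $\rho>0$, only finitely many runs stay in the neighborhood for $\lceil\rho N\rceil+1$ consecutive indices.

Fix such a shift satisfying (4.1), and let the notation refer to the shifted problem. If (4.11) fails, then by (4.5) there are $\delta,c>0$ such that infinitely many runs contain $cN$ consecutive indices with $\operatorname{ex}(K_j)\ge\delta$. For small $\rho$ and large $N$, these indices include a block of length $\lceil\rho N\rceil+1$ on which $\sum\epsilon_j^2=O(\rho)$.

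Let $i$ be the first index of the block. By Lemma 4, the run stays throughout the block within $O(\sqrt\rho)$ of the point

$$
\big(t_i,\ z^{(p)}(t_i),\ (0,\dots,0,S(t_i)^{-1}M_iS(t_i)^{-1})\big).
$$

For small $\rho$ we have $\operatorname{ex}(M_i)\ge\delta/2$. By Theorem 1 these points belong to a compact set of unstable points that does not depend on $\rho$ or $N$. Take a finite subcover of this set. If the rational number $\rho$ is small enough, each block lies within one member of the subcover. This is a contradiction. ∎

**Lemma 6**

Assume (4.1) and (4.11). Then $\max_{t_j\ge\bar t}\|e_j\|\to0$ for every $\bar t>0$. If $H_p=G(0)^{-1}$, this statement and (4.11) also hold for $\bar t=0$.

*Proof:*

Suppose that $\|e_{j_N}\|\ge\delta>0$ and $t_{j_N}\ge\bar t>0$ along a subsequence. Renumber so that $j_N$ becomes zero, and pass to a diagonal subsequence along which $t_{j_N}$ also converges. We obtain limits $e_j$ and $M_j$ for all $j\le0$, with $e_0\ne0$ and $\sum\|e_j\|^2<\infty$. They satisfy Lemma 4 with $h=0$ and with fixed $u$ and $P$. By (4.5), (4.11) and Theorem 1, the spectra of the $M_j$ lie in an interval to which Lemma 3 applies.

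Put $V_j=\|(Pe_j,\dots,Pe_{j-m+1})\|_{M_j}$. Since $M_ju=u$, Lemmas 3 and 4 give

$$
V_j\le(1+C\epsilon_j^2)(V_{j-1}+C\epsilon_j^3)\le V_{j-1}+C\epsilon_j^3 ,
$$

where we used $V_{j-1}=O(\epsilon_j)$. Let $\mu_j=\sup_{i\le j}\|e_i\|$. Summing from $-\infty$ and using $u'e_j=O(\epsilon_j^2)$, we obtain

$$
\mu_j\le C\mu_j\Big(\mu_j+\sum_{i\le j}\epsilon_i^2\Big).
$$

The factor in parentheses tends to zero as $j\to-\infty$. Hence $\mu_j=0$ for some $j$. Now $e_j=O(\epsilon_j)$ forces every later term to vanish, contrary to $e_0\ne0$.

If $H_p=G(0)^{-1}$, then $K_p=I+O(h)$. By (4.5), $\operatorname{ex}(K_j)\le Ct_j$, which extends (4.11) to $\bar t=0$. By (4.7) and (4.8), $e_j=O(h)$ for each fixed $j$. Indices with $\|e_{j_N}\|\ge\delta$ must therefore tend to infinity, and the preceding argument applies. ∎

The next proof uses a change of time familiar from rate-independent systems [6], and a discrete form of the localization principle for H-measures [18].

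**Lemma 7**

Assume (4.1), let $0\le\bar t<1$, and suppose that $\|e_j\|$ and $\operatorname{ex}(K_j)$ tend to zero uniformly for $t_j\ge\bar t/2$. Then every sequence $N\to\infty$ has a subsequence along which

$$
\max_{t_j\ge\bar t}\|S(t_j)H_jS(t_j)-K(t_j)\|\to0,\qquad \sum_{t_j\ge\bar t}\|e_j\|^2\to\mathcal E, \tag{4.12}
$$

for a solution $K$ of (4.2) on $[\bar t,1]$.

*Proof:*

Let $j_0=\max\{2m,\lceil\bar tN\rceil\}$, and put $e_i=0$ outside $0\le i\le N$. Define

$$
\tau_j=\sum_{j_0<i\le j}(h+\|e_i\|^2),\qquad \Gamma_k(\tau_j)=\sum_{j_0<i\le j}e_{i+k}e_i',\quad k\in\mathbb Z .
$$

Regard $t_j$, $M_j$ and $\Gamma_k$ as step functions of $\tau$. Their interval of definition is bounded by Theorem 1. By (4.6) and the hypothesis on $e_j$, each changes by at most $C|\tau-\tilde\tau|+o(1)$ between $\tau$ and $\tilde\tau$. For $\Gamma_k$ we may take $C=1$.

Along a diagonal subsequence they therefore converge uniformly to Lipschitz functions $t(\tau)$, $M(\tau)$ and $\Gamma_k(\tau)$. The matrix $M$ is positive definite, satisfies $Mu=u$, and has its spectrum in $[\kappa_-,\kappa_+]$. The derivatives $\gamma_k=d\Gamma_k/d\tau$ satisfy almost everywhere

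$$
\gamma_{-k}=\gamma_k',\qquad \|\gamma_k\|\le1,\qquad \gamma_0\succeq0,\qquad \frac{dt}{d\tau}+\operatorname{tr}\gamma_0=1. \tag{4.13}
$$

The step functions $\Gamma_k$ have uniformly bounded variation. Hence sums of $e_{j-i}e_{j-l}'$, weighted by continuous functions of $(t_j,M_{j-1})$, converge to the corresponding integrals of $\gamma_{l-i}$. Multiply the first relation in (4.6) by $e_{j-k}'$ and sum over a $\tau$-interval. The remainder tends to zero, because $\sum(\epsilon_j^2+h)$ is bounded and $e_{j-k}\to0$ uniformly. Thus, almost everywhere,

$$
M\gamma_k=(M-I)(\Delta^m\gamma)_k\quad\text{for all }k\in\mathbb Z. \tag{4.14}
$$

In the same way, part iii) of Lemma 4 gives

$$
\frac{dM}{d\tau}=\frac{dt}{d\tau}D(t,M)-\frac{(\Delta^p\gamma)_0M+M(\Delta^p\gamma)_0'+\beta_2M\gamma_0M}{\|w\|^2}. \tag{4.15}
$$

Fix a $\tau$ at which these relations hold, and let $\Pi_\pm$ be the orthogonal projection onto $\ker(M-\kappa_\pm I)$. A solution of (4.14) that is bounded on $\mathbb Z$ contains only characteristic roots of modulus one. By Lemma 2 and transposition,

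$$
\gamma_k=(\Pi_++\Pi_-)\gamma_k(\Pi_++\Pi_-).
$$

The sequence $\Pi_+\gamma_k\Pi_-$ is a multiple of $(-1)^k$. As the transpose of $\Pi_-\gamma_{-k}\Pi_+$, it is also a combination of the powers of the two nonreal roots belonging to $\kappa_-$. It therefore vanishes. Hence $\gamma_k=\gamma_k^++\gamma_k^-$, where $\gamma_k^\pm=\Pi_\pm\gamma_k\Pi_\pm$.

By (4.13), each of these two sequences has the form $\zeta^kZ+\bar\zeta^k\bar Z$ with $Z'=\bar Z$. Here $\zeta$ is a root of (2.3) of modulus one, with $\kappa=\kappa_\pm$. We have $(1-\bar\zeta)^m=\kappa/(\kappa-1)$ and $\operatorname{Re}(1-\bar\zeta)^{-1}=1/2$. Therefore

$$
(\Delta^p\gamma^\pm)_0+(\Delta^p\gamma^\pm)_0'=2\operatorname{Re}\big[(1-\bar\zeta)^p\big]\gamma_0^\pm=\frac{\kappa_\pm}{\kappa_\pm-1}\gamma_0^\pm .
$$

Since $\kappa_\pm^2/(\kappa_\pm-1)+\beta_2\kappa_\pm^2=\pm1/c_\pm$, equation (4.15) becomes

$$
\frac{dM}{d\tau}=\frac{dt}{d\tau}D(t,M)-\frac{\gamma_0^+}{c_+\|w\|^2}+\frac{\gamma_0^-}{c_-\|w\|^2}. \tag{4.16}
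$$

It remains to return to the variable $t$. For $q$ in the range of $\Pi_\pm$, the function $q'M(\cdot)q$ has an extremum at $\tau$. Thus $\Pi_\pm(dM/d\tau)\Pi_\pm=0$, and (4.16) yields

$$
\gamma_0^\pm=\pm c_\pm\|w\|^2\,\frac{dt}{d\tau}\,\Pi_\pm D(t,M)\Pi_\pm . \tag{4.17}
$$

By (4.13) it follows that $1\le(1+C)\,dt/d\tau$. Hence $t(\tau)$ has a Lipschitz inverse. Put

$$
K(t(\tau))=M(\tau),\qquad R_\pm=\frac{\gamma_0^\pm}{c_\pm\|w\|^2\,dt/d\tau}.
$$

These functions solve (4.2), and $\int\operatorname{tr}\gamma_0\,d\tau=\mathcal E$. Finally, $S(t_j)H_jS(t_j)-M_{j-1}=O(\epsilon_j)$ by Lemma 4. If $\bar t=0$, the finitely many indices before $j_0$ are covered as well: (4.7) gives $(K_j-I)v_j\to0$, so $K_{j+1}-K_j\to0$ by Lemma 1. ∎

Let $K^0$ denote the solution of the unconstrained linear equation

$$
\dot K^0=D(t,K^0),\qquad K^0(0)=I .
$$

**Theorem 2**

Let Assumption 1 hold. Fix $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2=1$, a positive definite $H_p$, and starting points as in Step 0. For almost every shift, the shifted problem satisfies (4.1) and has the following properties as $N\to\infty$.

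i) For every $0<\bar t<1$, uniformly for $t_j\ge\bar t$, the eigenvalues of $H_jG(t_j)$ lie within $o(1)$ of $[\kappa_-,\kappa_+]$, and $x_j-z(t_j)=o(h^p)$. Every sequence $N\to\infty$ has a subsequence satisfying (4.12) for a solution of (4.2).

ii) If $H_p=G(0)^{-1}$, then (4.2) has exactly one solution on $[0,1]$ with $K(0)=I$, and (4.12) holds with $\bar t=0$ along the whole sequence. In particular,

$$
\Big(h\sum_{j=0}^N\|G(t_j)^{1/2}(x_j-z(t_j))\|^2\Big)^{1/2}=\big(\sqrt{\mathcal E}+o(1)\big)h^{p+1/2}.
$$

If an eigenvalue of $K^0(t)$ leaves $[\kappa_-,\kappa_+]$, then $\mathcal E>0$.

iii) If $H_p=G(0)^{-1}$ and all eigenvalues of $K^0(t)$ lie in $(\kappa_-,\kappa_+)$ for $0\le t\le1$, then

$$
\max_j\|x_j-z(t_j)\|=O(h^{p+1}).
$$

This part holds for every problem satisfying Assumption 1 and (4.1), without a shift.

*Proof:*

Part i) follows from Lemmas 5, 6 and 7.

If $H_p=G(0)^{-1}$, Lemmas 6 and 7 apply with $\bar t=0$, and every limit has $K(0)=I$. This proves existence, and uniqueness gives convergence of the whole sequence. If $\mathcal E=0$, then $R_\pm=0$ almost everywhere, so that $K^0=K$ has its spectrum in $[\kappa_-,\kappa_+]$. This proves ii).

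For iii), choose a compact interval $I_0\subset(\kappa_-,\kappa_+)$ whose interior contains the spectrum of every $K^0(t)$. By (4.7), (4.8) and Lemma 1, we have $e_j=O(h)$ for $j\le2m$, and $M_{2m}=I+O(h)$.

Suppose that $\|e_j\|\le h^{3/4}$ for $j<k$. Then $\epsilon_j^2=o(h)$ for $j\le k$. Part iii) of Lemma 4 is therefore Euler's method for the linear equation, with local error $o(h)$. Hence $M_j-K^0(t_j)=o(1)$, and for large $N$ the spectrum of $M_j$ lies in $I_0$ for $j\le k$. By (4.6) and Lemma 3, the numbers $V_j=\|(e_j,\dots,e_{j-m+1})\|_{M_j}$ satisfy

$$
V_j\le(1+Ch)(\theta V_{j-1}+Ch),\qquad \theta<1 .
$$

Thus $\|e_k\|\le Ch$, with $C$ independent of $k$. For large $N$ this is less than $h^{3/4}$, which completes the induction. ∎

**Remarks**

i) By (4.17) and $P\dot PP=0$,

$$
R_\pm=\pm\kappa_\pm\,\Pi_\pm G^{-1/2}\dot GG^{-1/2}\Pi_\pm\quad\text{almost everywhere}.
$$

The constant $\mathcal E$ is thus governed by the relative rate of change of the Hessian in the critical directions. In part ii) of the theorem all the updates have the same limit $K$, and they differ only through $c_\pm$. For $p=1$, $c_+=3/16$ for BFGS and $c_+=9/64$ for DFP.

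ii) Let $F(x,t)=\tfrac12e^{\gamma t}\|x-z(t)\|^2$ and $H_p=I$. For every path satisfying (4.1), substitution gives $K^0=uu'+e^{\gamma t}P$. The solution of (4.2) is obtained by truncating $e^{\gamma t}$ to $[\kappa_-,\kappa_+]$. Hence $\kappa_+$ cannot be lowered, and for $p\ge2$ the number $\kappa_-$ cannot be raised. If $e^\gamma\notin[\kappa_-,\kappa_+]$, the order in Theorem 1 is attained for almost every shift.

iii) Exceptional paths exist. If in this example the path and the starting points lie on one straight line, then so do all iterates. In the orthogonal directions $H_jG(t_j)$ has the eigenvalue $e^{\gamma t_j}$, which can be arbitrarily large.

iv) The results are asymptotic in $h$ on a fixed compact parameter interval. They apply to smooth penalty functions over a bounded range of penalty parameters on which Assumption 1 holds. They do not cover the singular limit of an infinite penalty, or negative values of $\beta_1$ or $\beta_2$.

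## REFERENCES

[1] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[2] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", Journal of the Institute of Mathematics and its Applications 12 (1973), pp. 223–245.

[3] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee, "Understanding optimization in deep learning with central flows", International Conference on Learning Representations, 2025.

[4] A. R. Conn, N. I. M. Gould and Ph. L. Toint, "Convergence of quasi-Newton matrices generated by the symmetric rank one update", Mathematical Programming 50 (1991), pp. 177–195.

[5] A. Damian, E. Nichani and J. D. Lee, "Self-stabilization: the implicit bias of gradient descent at the edge of stability", International Conference on Learning Representations, 2023.

[6] M. A. Efendiev and A. Mielke, "On the rate-independent limit of systems with dry friction and small viscosity", Journal of Convex Analysis 13 (2006), pp. 151–167.

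[7] R. Fletcher, "A new approach to variable metric algorithms", The Computer Journal 13 (1970), pp. 317–322.

[8] R.-P. Ge and M. J. D. Powell, "The convergence of variable metric matrices in unconstrained optimization", Mathematical Programming 27 (1983), pp. 123–143.

[9] K. Georg, "On tracing an implicitly defined curve by quasi-Newton steps and calculating bifurcation by local perturbations", SIAM Journal on Scientific and Statistical Computing 2 (1981), pp. 35–50.

[10] B. R. Hunt, T. Sauer and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces", Bulletin of the American Mathematical Society 27 (1992), pp. 217–238.

[11] Q. Jin and A. Mokhtari, "Non-asymptotic superlinear convergence of standard quasi-Newton methods", Mathematical Programming 200 (2023), pp. 425–473.

[12] T. Kamijima, N. Marumo and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization", arXiv preprint, 2025.

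[13] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space", Journal of Differential Equations 26 (1977), pp. 347–374.

[14] K. Ritter, "Local and superlinear convergence of a class of variable metric methods", Mathematics Research Center Technical Summary Report 1949, University of Wisconsin–Madison, 1979.

[15] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", Journal of Optimization Theory and Applications 188 (2021), pp. 744–769.

[16] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization", IEEE Transactions on Signal Processing 64 (2016), pp. 4576–4591.

[17] Y. Tang, K. Dvijotham and S. Low, "Real-time optimal power flow", IEEE Transactions on Smart Grid 8 (2017), pp. 2963–2973.

[18] L. Tartar, "H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations", Proceedings of the Royal Society of Edinburgh A 115 (1990), pp. 193–230.
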